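# On surjectivity theorems for continuous φ-accretive maps via robust optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a robust inequality system whose data are concave in the uncertain parameter but only continuous in the decision variable. In smooth Banach spaces we prove a theorem of the alternative that involves a single scenario. We apply it to the surjectivity problem for Browder's strongly $\phi$-accretive maps $F\colon X\to Y$. If $\phi$ is uniformly continuous on the unit sphere and $X$ has an equivalent Fréchet smooth norm, for instance if $X$ is reflexive, then every demicontinuous strongly $\phi$-accretive map is onto, for every Banach space $Y$. If $\phi$ is also onto, a Gâteaux smooth norm suffices. For general $X$ the answer is negative. For each $q\in(1,2]$ we construct a non-surjective map $\ell^1\to\ell^q$ which is Hölder continuous of order $1/q$ on bounded sets and strongly $\phi$-accretive, with $\phi$ uniformly continuous on the unit sphere. The exponent $1/q$ is sharp.

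*2020 Mathematics Subject Classification.* 47H05, 47H06, 47J05, 49J52, 90C17.

*Key words and phrases.* Robust inequality system, single scenario, $\phi$-accretive map, surjectivity, smooth norm, Mazur map.

## 1. Introduction

Let $X$ be a Banach space, let $\mathcal V$ be a compact convex set of scenarios, and let $g\colon X\times\mathcal V\to\mathbb R$ be concave in its second variable. The worst case approach to the uncertain constraint $g(x,v)\le0$ leads to the robust system

$$\text{(RS)}\qquad \text{find } x\in X \text{ such that } g(x,v)\le 0\quad\text{for all } v\in\mathcal V .$$

Lee and Son [18], and Lee and Lee [17] for several objectives, showed that concavity allows optimality conditions for robust problems to be written with one scenario for each function. Their data are locally Lipschitz and regular in $x$. Their constraint qualification asks for one direction along which all active scenarios decrease. This suggests the following question. Can the solvability of (RS) be checked one scenario at a time, with a direction depending on the scenario, when the data are merely continuous?

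A basic special case has a long history. Let $Y$ be a Banach space, $F\colon X\to Y$ and $y\in Y$. If $\mathcal V$ is the unit ball of $Y^*$ and $g(x,v)=\langle v,F(x)-y\rangle$, then (RS) is the equation

$$\text{(E)}\qquad F(x)=y .$$

Browder [3, 4] introduced a condition that matches scenarios with directions. We call $\phi\colon X\to Y^*$ *admissible* if $\phi(X)$ is norm dense in $Y^*$ and

$$\|\phi(x)\|=\|x\|,\qquad \phi(tx)=t\phi(x)\qquad(x\in X,\ t\ge0).$$

For an admissible $\phi$, the map $F$ is *strongly $\phi$-accretive* if, for some $c>0$,

$$\langle\phi(x-z),F(x)-F(z)\rangle\ge c\|x-z\|^2\qquad\text{for all } x,z. \tag{1.1}$$

Thus, for each unit vector $d$, the scenario $v=\phi(d)$ decreases at rate $c$ in the direction $-d$.

There are two model cases. If $X$ is reflexive, $Y=X^*$ and $\phi$ is the identity, then (1.1) is strong monotonicity. If $Y=X$ and $\phi$ is the duality map, it is strong accretivity. In both cases continuity of $F$ implies surjectivity, by Minty [21] and Browder [2] in the first and by Martin [19] and Deimling [6] in the second. The proofs are different, and the purpose of (1.1) was to unify the two theories.

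For general $\phi$, Browder [3] proved surjectivity when $Y^*$ is uniformly convex and $F$ is locally Lipschitz. Under stronger conditions on $Y$, which hold in Hilbert spaces, he proved it when $F$ is locally Hölder continuous of order greater than $1/2$. Later work [9, 10, 16, 22, 23] localized (1.1), admitted set-valued maps and weakened the conditions on $Y$. Related open mapping theorems appear in [12, 14]. In the results for general $\phi$ known to us, a rate of continuity of $F$ is balanced against the smoothness of the norm of $Y$. To our knowledge it has remained open whether continuity suffices, even when $X$ and $Y$ are Hilbert spaces and $\phi$ is uniformly continuous on the unit sphere.

The aim of this paper is to show that continuity does not suffice in general, and that for uniformly continuous $\phi$ it does suffice when the *domain* is smooth.

1. Let $\phi$ be uniformly continuous on the unit sphere. Suppose that $X$ has an equivalent Fréchet smooth norm, or that $X$ has an equivalent Gâteaux smooth norm and $\phi$ is onto. Then every demicontinuous strongly $\phi$-accretive map from $X$ into any Banach space $Y$ is onto (Theorem 4.1). One proof therefore covers strongly monotone maps on reflexive spaces and strongly accretive maps on spaces with uniformly convex dual.

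2. For $1<q\le2$ there is a non-surjective strongly $\phi$-accretive map $\ell^1\to\ell^q$ which is Hölder continuous of order $1/q$ on bounded sets, with $\phi$ uniformly continuous on the sphere. Over an uncountable index set, $\phi$ is also onto (Theorem 5.2). Hence neither smoothness hypothesis above can be dropped. Moreover, Browder's exponent $1/2$ is sharp, and his Lipschitz hypothesis cannot be replaced by Hölder continuity of any fixed order less than one.

We do not settle the case in which $X$ is smooth but $\phi$ is not uniformly continuous on the sphere and $F$ is not locally uniformly continuous.

The positive result rests on a single-scenario theorem for (RS), Theorem 3.1. We replace the decision by a random point of small spread, so that each scenario is replaced by a local average, much like the mean effective functions of Deb and Gupta [5]. The distribution of the random point is chosen by Ekeland's principle with needle variations, as in [11]. The spread is controlled by a smooth penalty, in the spirit of [1]. As in [17], a minimax theorem then selects one scenario.

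## 2. Preliminaries

All spaces are real. We write $B[x,r]$ for a closed ball, $S_X$ for the unit sphere, and $t^+=\max\{t,0\}$. A map is *demicontinuous* if it is continuous from the norm topology to the weak topology. Such a map is locally bounded, because weakly convergent sequences are bounded.

We call $X$ *Gâteaux smooth* (*Fréchet smooth*) if it has an equivalent norm that is Gâteaux (Fréchet) differentiable off the origin. Separable spaces are Gâteaux smooth. Reflexive spaces and spaces with separable dual are Fréchet smooth; see [7].

Let $D=B[x_0,R]$, and let $\mathcal V$ be a nonempty compact convex subset of a Hausdorff topological vector space. We impose two conditions on $g\colon D\times\mathcal V\to\mathbb R$.

**(A1)** $g$ is bounded and separately continuous.

**(A2)** $g(x,\cdot)$ is concave for every $x\in D$.

Put $\psi(x)=\max_{v\in\mathcal V}g(x,v)$. Let $\mathcal R$ be the set of $\xi\in L^1([0,1];X)$ with values in $D$. It is complete in the $L^1$ metric. For $\xi\in\mathcal R$ put

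$$\bar g(\xi,v)=\int_0^1g(\xi(s),v)\,ds,\qquad \bar\psi(\xi)=\sup_{v\in\mathcal V}\bar g(\xi,v).$$

**Lemma 2.1.** *Assume* (A1) *and put $G(x)=g(x,\cdot)\in C(\mathcal V)$. For each $\xi\in\mathcal R$, the map $G\circ\xi$ is Bochner integrable, with integral $\bar g(\xi,\cdot)$. Moreover, $\bar\psi$ is lower semicontinuous on $\mathcal R$.*

*Proof.* By the Riesz representation theorem and dominated convergence, $G$ is demicontinuous. It therefore maps a separable set into the closed linear span of a countable set. Thus $G\circ\xi$ is bounded, weakly measurable and essentially separably valued, and the Pettis measurability theorem [8] applies. Each $\bar g(\cdot,v)$ is continuous on $\mathcal R$ by dominated convergence, so their supremum is lower semicontinuous. □

For an interval $I\subset[0,1)$, let $A_n(I)$ be the set of $s\in[0,1)$ such that the fractional part of $ns$ lies in $I$. Its measure is $|I|$.

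**Lemma 2.2.** *If $H$ is Bochner integrable on $[0,1]$, then $\int_{A_n(I)}H\to|I|\int_0^1H$ in norm.*

*Proof.* This is clear for step functions on intervals, and they are dense in $L^1$. □

**Lemma 2.3.** *Let $\mathcal H$ be a family of continuous concave functions on a nonempty compact convex set $K$. If every finite convex combination of members of $\mathcal H$ has a nonnegative maximum, then there is $v\in K$ such that $h(v)\ge0$ for all $h\in\mathcal H$.*

*Proof.* For a finite family this follows from the minimax theorem [13]. The general case follows from the finite intersection property. □

**Lemma 2.4** (Ekeland [11])**.** *Let $J$ be real valued, lower semicontinuous and bounded below on a complete metric space $(\mathcal M,\rho)$, and let $m_0\in\mathcal M$. Then there is $m\in\mathcal M$ such that $J(m)+\rho(m,m_0)\le J(m_0)$ and $J(m)\le J(m')+\rho(m,m')$ for all $m'\in\mathcal M$.*

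## 3. Single-scenario theorems for robust systems

The next theorem produces a random point of arbitrarily small spread. Either this point solves (RS) in the mean, or one worst case scenario has no steep descent direction there.

**Theorem 3.1.** *Let $X$ be Gâteaux smooth and let $g$ satisfy* (A1) *and* (A2)*. Let $\kappa>0$, $0<r<R$ and $0<\delta\le(R-r)/2$, and suppose that $\psi(x_0)<\kappa r$. Then there are $x\in B[x_0,r]$ and $\xi\in\mathcal R$, with values in $B[x,\delta]$, for which one of the following holds.*

(i) $\bar\psi(\xi)\le0$.

(ii) *There is $v\in\mathcal V$ such that $\bar g(\xi,v)=\bar\psi(\xi)>0$ and*

$$\liminf_{t\to0+}\frac{\bar g(\xi+td,v)-\bar g(\xi,v)}{t}\ge-\kappa\qquad\text{for every } d\in S_X. \tag{3.1}$$

*If $X$ is Fréchet smooth, then* (3.1) *may be replaced by*

$$\liminf_{t\to0+}\ \inf_{d\in S_X}\frac{\bar g(\xi+td,v)-\bar g(\xi,v)}{t}\ge-\kappa. \tag{3.2}$$

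*Proof.* Let $|\cdot|\ge\|\cdot\|$ be an equivalent smooth norm and put $\Psi=|\cdot|^2$. Then $\Psi$ is convex, Lipschitz on bounded sets, and Gâteaux (respectively Fréchet) differentiable everywhere. Let $|g|\le M$, and fix $\lambda$ with $\lambda\delta^2>2M+2\kappa R$. Write $\kappa=\kappa_1+\kappa_2$, where $\kappa_1,\kappa_2>0$ and $\psi(x_0)^+<\kappa_1r$. On $D\times\mathcal R$ define

$$J(x,\xi)=\bar\psi(\xi)^++\lambda\int_0^1\Psi(\xi(s)-x)\,ds,$$

$$\rho\big((x,\xi),(x',\xi')\big)=\kappa_1\|x-x'\|+\kappa_2\int_0^1\|\xi(s)-\xi'(s)\|\,ds .$$

By Lemma 2.1, $J$ is lower semicontinuous. Apply Lemma 2.4 with the initial pair consisting of $x_0$ and the constant map $x_0$. We obtain $(x,\xi)$ such that $\kappa_1\|x-x_0\|\le\psi(x_0)^+$ and

$$J(x,\xi)\le J(x',\xi')+\rho\big((x,\xi),(x',\xi')\big)\qquad\text{for all }(x',\xi')\in D\times\mathcal R. \tag{3.3}$$

In particular, $\|x-x_0\|<r$.

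*Step 1: the spread of $\xi$.* Let $E=\{s:\|\xi(s)-x\|>\delta\}$. In (3.3), take $x'=x$, and let $\xi'$ equal $x$ on $E$ and $\xi$ elsewhere. This gives

$$0\le(2M-\lambda\delta^2+2\kappa R)\,|E|.$$

Hence $|E|=0$, and we may assume that $\xi$ takes its values in $B[x,\delta]$. Consequently $\xi+w\in\mathcal R$ whenever $\|w\|\le\delta$.

If $\bar\psi(\xi)\le0$, we are done. So assume that $\bar\psi(\xi)>0$.

*Step 2: needle variations.* Put $u=\xi-x$ and $a=\bar g(\xi,\cdot)$. The function $a$ is continuous and concave, so its set $\mathcal V_0$ of maximizers is nonempty, compact and convex. For $\|w\|\le\delta$ define

$$b_w=\bar g(\xi+w,\cdot)-a,\qquad \beta(w)=\lambda\int_0^1\big[\Psi(u+w)-\Psi(u)-\langle\Psi'(u),w\rangle\big]\,ds .$$

Since $a$ is constant on $\mathcal V_0$, the function $b_w$ is concave on $\mathcal V_0$.

Take $w_1,\dots,w_m\in B[0,\delta]$ and weights $\mu_k\ge0$ with sum $1$. Put $\bar w=\sum_k\mu_kw_k$ and $b=\sum_k\mu_kb_{w_k}$. For $\theta\in(0,1)$, choose disjoint intervals $I_k\subset[0,1)$ with $|I_k|=\theta\mu_k$, and set

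$$x'=x+\theta\bar w,\qquad \xi_n=\xi+\sum_kw_k\mathbf 1_{A_n(I_k)} .$$

Then $(x',\xi_n)\in D\times\mathcal R$, and its distance from $(x,\xi)$ is at most $\theta\kappa\sum_k\mu_k\|w_k\|$. By Lemmas 2.1 and 2.2, $\bar g(\xi_n,\cdot)\to a+\theta b$ uniformly on $\mathcal V$. By Lemma 2.2 again, the second term of $J(x',\xi_n)$ tends to

$$Q(\theta)=\lambda\int_0^1\Big[(1-\theta)\Psi(u-\theta\bar w)+\theta\sum_k\mu_k\Psi(u+w_k-\theta\bar w)\Big]ds .$$

For small $\theta$ we have $\max(a+\theta b)>0$. Hence (3.3) yields

$$0\le\max_{\mathcal V}(a+\theta b)-\max_{\mathcal V}a+Q(\theta)-Q(0)+\theta\kappa\sum_k\mu_k\|w_k\|. \tag{3.4}$$

By dominated convergence, $Q'(0+)=\sum_k\mu_k\beta(w_k)$. If $v_\theta$ maximizes $a+\theta b$, then $\max(a+\theta b)-\max a\le\theta b(v_\theta)$, and every cluster point of $v_\theta$ as $\theta\to0+$ lies in $\mathcal V_0$. Dividing (3.4) by $\theta$ and letting $\theta\to0+$, we obtain

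$$\max_{v\in\mathcal V_0}\ \sum_k\mu_k\big[b_{w_k}(v)+\beta(w_k)+\kappa\|w_k\|\big]\ge0 .$$

*Step 3: one scenario.* By Lemma 2.3 there is $v\in\mathcal V_0$ such that

$$\bar g(\xi+w,v)-\bar g(\xi,v)\ge-\kappa\|w\|-\beta(w)\qquad\text{whenever }\|w\|\le\delta. \tag{3.5}$$

For fixed $d$, dominated convergence gives $\beta(td)/t\to0$. This proves (3.1).

Suppose finally that $\Psi$ is Fréchet differentiable, and put

$$e_t(z)=\sup_{d\in S_X}\frac{\Psi(z+td)+\Psi(z-td)-2\Psi(z)}{t}.$$

For $0<t\le\delta$ these functions are continuous and uniformly bounded on $B[0,\delta]$, and they tend to $0$ pointwise as $t\to0+$. By convexity,

$$\sup_{d\in S_X}\frac{\beta(td)}{t}\le\lambda\int_0^1e_t(u(s))\,ds\longrightarrow0 .$$

So (3.5) gives (3.2). □

For uniformly continuous data, the randomization can be removed.

**Corollary 3.2.** *Let $X$ be Gâteaux smooth. Let $g\colon X\times\mathcal V\to\mathbb R$ be continuous and concave in $v$, and let $x\mapsto g(x,\cdot)\in C(\mathcal V)$ be uniformly continuous on bounded sets. Suppose that there is $c>0$ such that every $v\in\mathcal V$ admits $d_v\in S_X$ with*

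$$g(x+td_v,v)\le g(x,v)-ct\qquad(x\in X,\ t>0).$$

*Then the solution set $\mathcal C$ of* (RS) *is nonempty, and $\operatorname{dist}(x_0,\mathcal C)\le\psi(x_0)^+/c$ for every $x_0\in X$.*

*Proof.* A uniformly continuous map on a ball is bounded, so (A1) holds on every ball. Let $z\in X$ and $\eta>0$. Put $r=\psi(z)^+/c+\eta$, and choose $\kappa\in(0,c)$ with $\psi(z)<\kappa r$. Apply Theorem 3.1 on $B[z,2r]$. The direction $d_v$ excludes (ii), so (i) holds. If $\delta$ is small, uniform continuity shows that the resulting point $x\in B[z,r]$ satisfies $\psi(x)\le c\eta$.

Start from $x_0$ and repeat this step with $\eta=\varepsilon2^{-k}$, $k=1,2,\dots$. The points obtained converge to a point of $\mathcal C$ whose distance from $x_0$ is at most $\psi(x_0)^+/c+2\varepsilon$. □

## 4. Surjectivity theorems

We now give the main positive result. It makes no assumption on the geometry of $Y$.

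**Theorem 4.1.** *Let $X$ and $Y$ be Banach spaces, let $\phi\colon X\to Y^*$ be admissible, and let $U\subset X$ be open. Let $F\colon U\to Y$ be demicontinuous and satisfy* (1.1) *on $U$. Assume both of the following.*

**(S)** *Either $X$ is Fréchet smooth, or $X$ is Gâteaux smooth and $\phi$ is onto.*

**(U)** *Either $\phi$ is uniformly continuous on $S_X$, or $F$ is locally uniformly continuous.*

*Then $F$ is an open map. If $U=X$, then $F$ is a bijection onto $Y$, and its inverse is Lipschitz with constant $1/c$.*

*Proof.* From (1.1) we get

$$\|F(x)-F(z)\|\ge c\|x-z\|. \tag{4.1}$$

Fix $x_0\in U$. Let $R>0$ be so small that $D=B[x_0,R]\subset U$ and $\|F\|\le M$ on $D$ for some $M>0$. In the second case of (U), we also require $F$ to be uniformly continuous on $D$. Put $r=R/2$, and let $\|y-F(x_0)\|<cr$. We shall show that $y\in F(B[x_0,r])$. Since $R$ can be taken arbitrarily small, this proves that $F$ is open.

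*Step 1: solutions in the mean.* Choose $\kappa\in(0,c)$ with $\|y-F(x_0)\|<\kappa r$. Let $\mathcal V$ be the unit ball of $Y^*$ with the weak* topology, and put $g(x,v)=\langle v,F(x)-y\rangle$. Conditions (A1) and (A2) hold, and $\psi(x_0)<\kappa r$. For $0<\delta\le R/4$, let $(x,\xi)$ be given by Theorem 3.1.

Suppose that alternative (ii) holds, with scenario $v$. The linear function $\bar g(\xi,\cdot)$ attains a positive maximum over $\mathcal V$ at $v$, so $\|v\|=1$. For $d\in S_X$ and $0<t\le\delta$, condition (1.1) gives

$$\big\langle\phi(d),F(\xi(s)-td)-F(\xi(s))\big\rangle\le-ct .$$

Therefore

$$\bar g(\xi-td,v)-\bar g(\xi,v)\le-ct+2M\|\phi(d)-v\|. \tag{4.2}$$

If $\phi$ is onto, take $d$ with $\phi(d)=v$. Then (4.2) contradicts (3.1).

If $X$ is Fréchet smooth, fix $\kappa'\in(\kappa,c)$. By (3.2), there is $t\in(0,\delta]$ such that the left side of (4.2) exceeds $-\kappa't$ for *every* $d\in S_X$. Admissibility implies that $\phi(S_X)$ is dense in $S_{Y^*}$. So we can choose $d$ with $2M\|\phi(d)-v\|<(c-\kappa')t$, and (4.2) again gives a contradiction.

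Thus (i) holds. Applying it to $v$ and $-v$, we conclude that for each $\delta\in(0,R/4]$ there are $x_\delta\in B[x_0,r]$ and $\xi_\delta\colon[0,1]\to B[x_\delta,\delta]$ such that

$$\int_0^1\langle v,F(\xi_\delta(s))\rangle\,ds=\langle v,y\rangle\qquad\text{for all } v\in Y^*. \tag{4.3}$$

*Step 2: convergence of $x_\delta$ as $\delta\to0$.* If $F$ is uniformly continuous on $D$, then (4.3) gives $\|F(x_\delta)-y\|\to0$. By (4.1), $(x_\delta)$ is Cauchy.

Suppose instead that $\phi$ is uniformly continuous on $S_X$. By homogeneity it is uniformly continuous on $B[0,2R]$, with a nondecreasing modulus $\omega$. We use this modulus as Kato [15] used that of the duality map. Given $\delta$ and $\delta'$, put

$$h=x_\delta-x_{\delta'},\qquad k(s)=\xi_\delta(s)-\xi_{\delta'}(s),\qquad \Delta(s)=F(\xi_\delta(s))-F(\xi_{\delta'}(s)).$$

Then $\|k(s)-h\|\le\delta+\delta'$. By (1.1),

$$c\|k(s)\|^2\le\langle\phi(k(s)),\Delta(s)\rangle\le\langle\phi(h),\Delta(s)\rangle+2M\omega(\delta+\delta').$$

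By (4.3), the first term on the right has integral zero. Hence

$$\|x_\delta-x_{\delta'}\|\le\delta+\delta'+\big(2M\omega(\delta+\delta')/c\big)^{1/2},$$

and $(x_\delta)$ is Cauchy in this case too.

Let $\bar x\in B[x_0,r]$ be the limit. Then $\xi_\delta\to\bar x$ uniformly. Demicontinuity and (4.3) give $\langle v,F(\bar x)\rangle=\langle v,y\rangle$ for every $v\in Y^*$. So $F(\bar x)=y$.

*Step 3: the case $U=X$.* If $F(x_n)\to y$, then $(x_n)$ converges by (4.1), and its limit solves (E) by demicontinuity. Thus $F(X)$ is closed as well as open, and so $F(X)=Y$. The remaining assertions follow from (4.1). □

**Corollary 4.2.** *Let $\phi$ be admissible and uniformly continuous on $S_X$. Every demicontinuous strongly $\phi$-accretive map $F\colon X\to Y$ is onto in each of the following cases:*

(a) *$X$ is reflexive;*

(b) *$X^*$ is separable;*

(c) *$X$ is separable and $\phi$ is onto.*

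**Remark 4.3.** Case (a) contains the Minty–Browder theorem for strongly monotone demicontinuous maps, where $\phi$ is linear. It also contains the corresponding theorem for strongly accretive maps when $X^*$ is uniformly convex, since the duality map is then uniformly continuous on $S_X$ [15]. It does not contain the theorem of Martin and Deimling for arbitrary Banach spaces.

Case (c) applies, for example, to $X=L^p[0,1]$ and $Y=L^q[0,1]$, for any $1\le p<\infty$ and $1<q<\infty$. Here $\phi$ is the homogeneous extension of the Mazur map [20] from the unit sphere of $L^p$ onto that of $(L^q)^*$.

## 5. Counterexamples

Let $\Gamma$ be an infinite set, and let $X=\ell^1(\Gamma)$, with unit vectors $e_i$. For $0<\beta<1$, the Mazur map

$$m_\beta(x)=\big(\operatorname{sgn}(x_j)|x_j|^\beta\big)_{j\in\Gamma}$$

takes $S_X$ onto the unit sphere of $\ell^{1/\beta}(\Gamma)$. It satisfies

$$\|m_\beta(x)\|=\|x\|^\beta,\qquad \|m_\beta(x)-m_\beta(z)\|\le2\|x-z\|^\beta. \tag{5.1}$$

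Fix $q\in(1,2]$, and put $\alpha=1/q$ and $\gamma=1-\alpha\in(0,1/2]$. Let $Y=\ell^q(\Gamma)\oplus_q\mathbb R$, which is isometric to $\ell^q(\Gamma)$. Its dual is $\ell^{1/\gamma}(\Gamma)\oplus_{1/\gamma}\mathbb R$. Define

$$P(x)=\|x\|^\gamma m_\alpha(x),\qquad \Sigma(x)=\sum_jx_j,\qquad F(x)=\big(P(x),\Sigma(x)\big). \tag{5.2}$$

We have $\|P(x)\|=\|x\|$. For $\|z\|\le\|x\|$, (5.1) gives

$$\|P(x)-P(z)\|\le2\|x\|^\gamma\|x-z\|^\alpha+\|x-z\| .$$

So $F$ is Hölder continuous of order $1/q$ on bounded sets.

The key point is that a scalarization of $P$ keeps increasing when its natural direction is perturbed by a slightly *longer* vector with disjoint support.

**Lemma 5.1.** *Let $p,u\in X$ have disjoint supports, with $\|p\|=1$ and $\|u\|\le5/4$. Put $h=p+u$. Then*

$$\big\langle m_\gamma(p),P(x+th)-P(x)\big\rangle\ge t/25\qquad(x\in X,\ t>0).$$

*Proof.* By continuity, we may assume that $p$, $u$ and $x$ have finite supports. Put $z=x+th$ and $f(t)=\langle m_\gamma(p),P(z)\rangle$. The function $f$ is continuous. For all but finitely many $t$, we have $z_j\ne0$ on the support of $h$. At such $t$,

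$$f'(t)=\alpha\|z\|^\gamma\sum_{p_j\ne0}|p_j|^{1+\gamma}|z_j|^{-\gamma}+\gamma\|z\|^{-\alpha}\sigma\tau,$$

where

$$\sigma=\sum_j\operatorname{sgn}(z_j)h_j,\qquad \tau=\langle m_\gamma(p),m_\alpha(z)\rangle .$$

It suffices to prove that $f'(t)\ge1/25$. The expression for $f'(t)$ is unchanged when $z$ is multiplied by a positive number, so we assume that $\|z\|=1$. Jensen's inequality gives

$$\sum_{p_j\ne0}|p_j|\Big(\frac{|z_j|}{|p_j|}\Big)^{-\gamma}\ge\Big(\sum_{p_j\ne0}|z_j|\Big)^{-\gamma}\ge1 .$$

Thus $f'(t)\ge1-\gamma+\gamma\sigma\tau$. Replacing $z$ by $-z$ does not change $\sigma\tau$, so we may assume that $\tau\ge0$.

Let $\nu\in[0,1]$ be the sum of $|p_j|$ over those $j$ with $p_jz_j>0$. Hölder's inequality gives $\tau\le\nu^\gamma$. Also $\sigma\ge(2\nu-1)-5/4$. Hence

$$\sigma\tau\ge-\big(\tfrac94-2\nu\big)\nu^\gamma .$$

The function $(\frac94-2\nu)\sqrt\nu$ attains its maximum at $\nu=3/8$, and this maximum is $\sqrt{27/32}<23/25$. The weighted arithmetic–geometric mean inequality gives $\nu^\gamma\le2\gamma\sqrt\nu+1-2\gamma$. Consequently

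$$f'(t)\ge1-\gamma-\gamma\Big(\tfrac{46}{25}\gamma+\tfrac94(1-2\gamma)\Big)=1-\tfrac{13}4\gamma+\tfrac{133}{50}\gamma^2 .$$

The right side is decreasing on $[0,1/2]$ and equals $1/25$ at $\gamma=1/2$. □

**Theorem 5.2.** *The map $F\colon\ell^1(\Gamma)\to Y$ in* (5.2) *is not onto. It is strongly $\phi$-accretive, with $c=1/100$, for an admissible map $\phi$ that is Hölder continuous of order $\gamma$ on the unit sphere. If $\Gamma$ is uncountable, then $\phi$ is onto.*

*Proof.* Since $P(x)=0$ only for $x=0$, the point $(0,1)$ is not in $F(X)$.

*Step 1: three functionals.* Let $h\in S_X$ and put $s=\max_j|h_j|$. We say that $v\in Y^*$ has *rate* $k$ along $h$ if

$$\langle v,F(x+th)-F(x)\rangle\ge kt\qquad(x\in X,\ t>0).$$

By Lemma 5.1 with $u=0$, the functional $v_0=(m_\gamma(h),0)$ has rate $1/25$.

If $s>1/2$, there is exactly one index $i$ with $|h_i|=s$. In that case put

$$p=h-h_ie_i,\qquad v_1=(m_\gamma(p),0),\qquad v_2=(0,\operatorname{sgn}h_i).$$

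Suppose that $0.52\le s\le0.55$. Then $\|p\|=1-s\ge0.45$ and $s/\|p\|\le5/4$. Lemma 5.1, applied to $h/\|p\|$, shows that $v_1$ has rate

$$\|p\|^{1+\gamma}/25\ge0.45^{3/2}/25>1/100 .$$

The functional $v_2$ has rate $\operatorname{sgn}(h_i)\Sigma(h)\ge2s-1\ge1/25$. All three functionals have norm at most one.

*Step 2: definition of $\phi$.* Define the tent functions

$$\lambda_1(s)=\big(1-100|s-0.53|\big)^+,\qquad \lambda_2(s)=\big(1-100|s-0.54|\big)^+ ,$$

and put $\lambda_0=1-\lambda_1-\lambda_2\ge0$. Set

$$\tilde\phi(h)=\lambda_0(s)v_0+\lambda_1(s)v_1+\lambda_2(s)v_2 ,$$

omitting the terms with zero weight. Then $\|\tilde\phi(h)\|\le1$, and $\tilde\phi(h)$ has rate $1/100$ along $h$. Taking $x=0$ and $t=1$, and using $\|F(h)\|\le2$, we get $\|\tilde\phi(h)\|\ge1/200$. Define

$$\phi(th)=t\,\frac{\tilde\phi(h)}{\|\tilde\phi(h)\|}\qquad(h\in S_X,\ t\ge0).$$

This map is positively homogeneous and norm preserving, and (1.1) holds with $c=1/100$.

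*Step 3: continuity.* Let $h,h'\in S_X$ with $\|h-h'\|<0.02$. One possibility is that both have $s<0.52$, in which case $\tilde\phi=(m_\gamma,0)$ at both points. Otherwise both have $s>1/2$, with the same index $i$ and the same sign of the $i$-th coordinate. In that case $s$ and $p$ depend on the point in a $1$-Lipschitz way. By (5.1), $\tilde\phi$ is Hölder continuous of order $\gamma$ on $S_X$. Since $\|\tilde\phi\|\ge1/200$, so is $\phi$.

*Step 4: the range of $\phi$.* Let $(a,b)\in S_{Y^*}$, and suppose that $a_i=0$ for some $i$. Choose $p_0\in S_X$ with zero $i$-th coordinate such that $a=\|a\|m_\gamma(p_0)$. Choose $\epsilon\in\{-1,1\}$ with $\epsilon b\ge0$. For $0.53\le s\le0.54$, put $h_s=(1-s)p_0+s\epsilon e_i$. Then $\lambda_0(s)=0$, and

$$\tilde\phi(h_s)=\big(\lambda_1(s)(1-s)^\gamma m_\gamma(p_0),\ \lambda_2(s)\epsilon\big).$$

As $s$ runs through this interval, the ratio $\lambda_2(s)/(\lambda_1(s)(1-s)^\gamma)$ runs continuously from $0$ to $+\infty$. Hence $\phi(h_s)=(a,b)$ for some $s$.

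The pairs $(a,b)$ for which $a$ has a zero coordinate are dense in $S_{Y^*}$. So $\phi$ is admissible. If $\Gamma$ is uncountable, every $a$ has a zero coordinate, and $\phi$ is onto. □

**Remark 5.3.** The example satisfies both alternatives in (U). For countable $\Gamma$, the space $X$ is Gâteaux smooth, so the surjectivity of $\phi$ cannot be omitted from the second alternative in (S). For uncountable $\Gamma$, the map $\phi$ is onto, so Gâteaux smoothness cannot be omitted either.

Smoothness cannot be omitted from Corollary 3.2. Take $\Gamma$ uncountable and $q=2$. Let $\mathcal V$ be the ball of radius $2$ in $\ell^2(\Gamma)$ with its weak topology, and put

$$g(x,a)=\langle a,P(x)\rangle+\Sigma(x)+1 .$$

Write $(a,1)=\|(a,1)\|\phi(d)$ with $d\in S_X$. Then the scenario $a$ decreases along $-d$ at rate $1/100$. Nevertheless $\psi(x)=2\|x\|+\Sigma(x)+1\ge1$ for all $x$.

**Remark 5.4.** The exponent $1/q$ is sharp. Let $X$ be any Banach space, let $Y=\ell^q(\Gamma)$ with $1<q\le2$, and let $F\colon X\to Y$ be strongly $\phi$-accretive and locally Hölder continuous of order $\theta>1/q$. Then $F$ is onto. This is the classical case (compare [3, 10]), and we recall the argument.

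The range of $F$ is closed, by (4.1). Suppose that $\varrho=\operatorname{dist}(y,F(X))>0$, and let $0<\varepsilon<q\varrho^{q-1}c/2$. By Lemma 2.4, there is $x$ minimizing $\|F(\cdot)-y\|^q+\varepsilon\|\cdot-x\|$. Let $v$ be the unit norming functional of $z=F(x)-y$. In $\ell^q(\Gamma)$ we have

$$\|z+w\|^q\le\|z\|^q+q\|z\|^{q-1}\langle v,w\rangle+C\|w\|^q .$$

For small $t$, every $d\in S_X$ gives an increment $w=F(x-td)-F(x)$ with $\|w\|\le Lt^\theta$. Choosing $d$ with $\phi(d)$ close enough to $v$, we get $\langle v,w\rangle\le-ct/2$. Hence

$$0\le\varepsilon t-q\varrho^{q-1}ct/2+CL^qt^{\theta q},$$

which is false for small $t$.

**Remark 5.5.** We do not know whether (U) can be omitted from Theorem 4.1, even for continuous maps between Hilbert spaces. It is used only in Step 2 of the proof. Without it, Step 1 still shows that each $y$ near $F(x_0)$ is an average of values of $F$ over a set of arbitrarily small diameter.
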